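\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}^n}
\DeclareMathOperator{\Var}{Var}

\title{The Cost of Looking: Dividing the Worst-Case Bias of Delaunay Matching by $k$ Can Take Order $n^k$ New Units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A researcher has treated $n$ units in $\R^d$ and estimates effects on their convex hull, knowing only that the outcome function has a bounded Hessian.
How many more units must be treated to divide the largest worst-case bias of Delaunay Matching by an integer $k\ge2$?
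First, I prove that when additions are confined to the hull, the worst-case budget has exact order $n^k$ in every fixed dimension $d\ge k^2-k+2$.
If additions may leave the hull, $O(n)$ suffice.
Second, I study asymptotically equidistant designs, such as random samples with $d\gg\log n$ independent standard Gaussian covariates.
There, with at least $n^k$ and $o(n^{k+1})$ additions placed anywhere, optimal convex matching retains a fraction $1/k+o(1)$ of the initial bias.
If the budget is also much larger than $dn^k$, I find the exact limit for the best of all estimators. It is smaller by a factor between $3+2\sqrt2$ and $6$.
On these designs, an $80\%$ reduction takes order $n^5$ additions with convex weights and $O(dn)$ with signed weights.
All results concern bias, not variance.
\end{abstract}

\section{Introduction}

Interventions are often tried on a few units before anyone decides whether to extend them.
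The outcomes of those units must then stand in for outcomes that were never observed, and the resulting bias depends on how the treated units are spread over the covariate space.
A researcher who finds the bias too large can treat more units, but would first like to know how many are needed.

Opocher (2026) gives this problem a geometric form.
The outcome function has a bounded Hessian, and the targets fill the convex hull of the $n$ treated units.
He considers convex matching, which uses nonnegative weights that sum to one and balance the covariates exactly.
Within this class, interpolation on the Delaunay triangulation minimizes worst-case bias.
He then adds treated units inside the hull, one at a time, to lower the largest bias over targets.
In an application with two covariates and $n=80$, twenty additions remove more than $80\%$ of it.

What budget guarantees a reduction of this size? And how much of the cost comes from keeping additions inside the hull and weights nonnegative?

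My first result concerns a fixed number $d$ of covariates and additions inside the hull.
A classical averaging argument shows that $O(n^k)$ additions divide the bias by an integer $k\ge2$.
I construct designs on which every plan needs order $n^k$ additions, in each dimension $d\ge k^2-k+2$.
The required dimension is correct to leading order, since $O(n^{k-1})$ additions suffice when $d\le(k-1)(k-2)$.
Thus an $80\%$ reduction costs $O(n)$ with two or three covariates, but its worst-case cost has order $n^2$ with four and order $n^5$ with twenty-two.
The hull restriction is responsible: in any fixed dimension, $O(n)$ unrestricted additions suffice.

My second result shows that the same exponents are typical when covariates are numerous.
Suppose all pairwise distances in the design are asymptotically equal, as happens with $d\gg\log n$ independent, standardized, uniformly sub-Gaussian covariates.
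With a budget of $n^\beta$, for fixed $\beta\ge1$, optimal convex matching retains a fraction $1/\lfloor\beta\rfloor+o(1)$ of the initial bias.
This holds whether or not additions may leave the hull.
In particular, $o(n^2)$ additions remove only a vanishing share of the bias.

Finally, I solve the problem on these designs over all estimators.
If $d=n^{o(1)}$ and $\beta>1$ is not an integer, the smallest attainable fraction converges to
\[
s_k:=\max_{m\in\mathbb N,\ m>k}\ \frac{m-k}{m(m+k)},\qquad k=\lfloor\beta\rfloor .
\]
This improves on convex matching by a factor between $3+2\sqrt2\approx5.83$ and $6$.
A linear estimator with signed weights attains the limit. Its weights can be very large, which the bias criterion does not penalize.

\paragraph{Related Literature.}
First, this paper contributes to the study of minimax matching.
The optimality of Delaunay weights in Opocher (2026) builds on Rajan (1994) and Waldron (1998), and the estimator is a limit of the penalized synthetic control of Abadie and L'Hour (2021).
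Imbens and Wager (2019) compute minimax signed weights under a curvature bound for a given design.
Here the design is optimized too, subject to a budget.

Second, the paper relates to work on measures of non-convexity.
Up to scale, the collection loss is the effective variance of Cassels (1975), which equals the squared inner radius of Starr (1969) by a theorem of Wegmann (1980). Fradelizi et al.\ (2018) give a survey.
The averaging bound in Proposition~\ref{prop:avg} is due to Cassels and is also known as Maurey's argument (Pisier, 1981).
Tinarrage (2026) proves a sharp approximate Carath\'eodory theorem and applies it to Delaunay refinement, and Pinasco (2026) obtains related sharp rounding bounds.
My lower bounds address a different question: how many points an arbitrary refinement must contain.

Third, the paper draws on quantization and optimal recovery.
Pag\`es and Wilbertz (2018) find the sharp rate for the average Delaunay loss when the target distribution is fixed and the budget grows. Their limit does not describe the dependence on the size of an existing design.
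Entropy estimates for convex hulls (Sch\"utt, 1984; Carl, 1985) give covering numbers $n^{\Theta(k)}$ for a regular simplex at squared radius of order $1/k$, with unspecified constants in the exponent.
Babenko et al.\ (2010) and Borodachov (2022) solve recovery problems under bounded curvature from values and gradients, and Krieg (2019) studies how recovery from values on a cube depends on the dimension.
I use Borodachov's recovery formula, along with the bump functions and finite differences that are standard in this field.
To my knowledge, the exact budget exponents and the matching limits $1/k$ and $s_k$ are new.

Section~\ref{sec:problem} sets up the problem.
Section~\ref{sec:fixed} treats fixed dimension, and Section~\ref{sec:many} treats many covariates.
Section~\ref{sec:numbers} gives numerical values, and Section~\ref{sec:concl} concludes.
Appendix~\ref{sec:proofs} contains the proofs.

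\section{Description of the Statistical Decision Problem}\label{sec:problem}

\paragraph{Estimand.}
I use the model of Opocher (2026) with covariate space $\R^d$.
The mean untreated outcome $\mu_0$ is known, and the mean treated outcome $f$ is not.
Estimating the effect $f(x)-\mu_0(x)$ therefore amounts to estimating $f(x)$.
The following assumption is maintained throughout.

\begin{assumption}[Bounded curvature]\label{ass:curv}
A unit treated at $z$ has outcome $f(z)+U$, where
\[
f\in\mathcal F_c:=\Big\{f\in C^2(\R^d):\ \sup_x\|\nabla^2f(x)\|_{\mathrm{op}}\le c\Big\},\qquad 0<c<\infty .
\]
The errors may follow any law with mean zero given the design, including $U=0$.
\end{assumption}

\paragraph{Sampling.}
The initial design $\X=\{X_1,\dots,X_n\}$ has $n\ge2$ distinct points.
The target set is its convex hull $K$, which stays fixed as units are added.
A plan with budget $b$ selects a set $Z$ of at most $b$ points and observes outcomes on $D=\X\cup Z$.

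\paragraph{Decision Problem.}
Convex matching weights for a target $x$ are the law of a random point $\xi\in D$ with mean $x$.
Write $\Var(\xi):=\E\|\xi-\E\xi\|^2$ and define
\[
L_D(x):=\min\{\Var(\xi):\ \xi\in D,\ \E\xi=x\},\qquad
V(D):=\max_{x\in K}L_D(x),\qquad V_0:=V(\X).
\]
Opocher (2026, Proposition 1 and Theorem 1) shows that the worst-case absolute bias of such weights is $\frac c2\Var(\xi)$.
He also shows that the minimum defining $L_D(x)$ is attained by the barycentric weights of a Delaunay simplex containing $x$.
The largest worst-case bias of Delaunay Matching is thus $\frac c2V(D)$.

\begin{definition}[Minimax budget]
For $\kappa>1$, let $N_d(n,\kappa)$ be the least $b$ such that every $n$-point design in $\R^d$ admits a set $Z\subset K$ with $|Z|\le b$ and $V(\X\cup Z)\le V_0/\kappa$.
\end{definition}

\begin{definition}[Residual bias]
Given $\X$, let $R_{\mathrm{hull}}(b)$ be the infimum of $V(\X\cup Z)/V_0$ over $Z\subset K$ with $|Z|\le b$.
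Let $R_{\mathrm{free}}(b)$ be the same infimum over $Z\subset\R^d$. Finally, let
\[
R_{\mathrm{all}}(b):=\frac{2}{cV_0}\ \inf_{Z\subset\R^d,\,|Z|\le b}\ \inf_{\hat f}\ \sup_{x\in K}\ \sup_P\ \big|\E_P\hat f(x)-f(x)\big| ,
\]
where $\hat f$ ranges over all estimators based on the outcomes on $\X\cup Z$, and $P$ over the laws allowed by Assumption~\ref{ass:curv}.
\end{definition}

These ratios satisfy $R_{\mathrm{all}}\le R_{\mathrm{free}}\le R_{\mathrm{hull}}\le1$.
They do not depend on $c$ or on a common rescaling of the covariates.
Running the Geometric Collection Plan of Opocher (2026) for $b$ steps produces one admissible set $Z$, so every lower bound below applies to it.
The benchmark is the following known bound.

\begin{proposition}[Averaging]\label{prop:avg}
For every design and every integer $k\ge1$, treating all averages of $k$ design points, with repetition allowed, takes at most $\binom{n+k-1}{k}-n$ additions and gives $V(D)\le V_0/k$.
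\end{proposition}

\section{Minimax Budgets in Fixed Dimension}\label{sec:fixed}

The averaging plan ignores the geometry of the design, so one might expect a careful plan to be far cheaper.
This section shows that, in the worst case, its exponent cannot be lowered once there are enough covariates.

\begin{theorem}[Budget exponents]\label{thm:fixed}
Fix integers $d\ge2$ and $j\ge1$ and a real $\kappa>1$. The implied constants below depend only on $d$, $j$ and $\kappa$.
\begin{enumerate}
\item[(a)] If $d\le2j+1$, or if $\displaystyle\kappa<j+\frac{j(j-1)}{d-1}$, then $N_d(n,\kappa)=O(n^j)$.
\item[(b)] If $d\ge2j+2$ and $\displaystyle\kappa>j+\frac{j(j-1)}{d-2j-1}$, then $N_d(n,\kappa)=\Omega(n^{j+1})$.
\item[(c)] If additions may lie outside the hull, every design admits a plan with at most $n(\sqrt{d\kappa}+3)^d$ additions and $V(D)\le V_0/\kappa$.
\end{enumerate}
\end{theorem}

For fixed $j$, the thresholds in (a) and (b) differ by $O(d^{-2})$.
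The worst-case budget therefore jumps by a full power of $n$ across a short interval of reduction factors.
The theorem does not determine the exponent inside that interval.
Taking $j=k-1$ and using Proposition~\ref{prop:avg} gives the first two claims below. Taking $j=1$ in (b) and $j=2$ in (a) gives the third.

\begin{corollary}\label{cor:fixed}
Fix an integer $k\ge2$. If $d\ge k^2-k+2$, then $N_d(n,k)=\Theta(n^k)$.
If $2\le d\le(k-1)(k-2)$, then $N_d(n,k)=O(n^{k-1})$.
If $d\in\{4,5\}$, then $N_d(n,\kappa)=\Theta(n^2)$ for every $\kappa>1$.
\end{corollary}

\paragraph{Proof Sketch.}
A target on a face of the hull can only be matched to donors on that face.
For (b), I place $m$ tiny parabolic arcs of design points near the vertices of a regular simplex.
The arcs are oriented so that each integer polynomial of degree at most $j$, with coefficients in a suitable range, selects one point per arc, and the selected points span a face.
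This produces order $n^{j+1}$ large faces, any two of which share at most $j$ vertices.
An addition that serves two faces is therefore a mixture of at most $j$ vertices, and it lies far from the center of either face.
To go beyond the resulting bound, each face needs an addition of its own.
The construction combines the Cayley embedding (see Huber et al., 2000) with the polynomial codes of Reed and Solomon (1960).

\section{Minimax Refinement with Many Covariates}\label{sec:many}

The designs behind Theorem~\ref{thm:fixed}(b) are special, and they become cheap once additions may leave the hull.
This section lets $d=d_n$ grow and finds the same exponents on ordinary random designs, wherever the additions are placed.

\begin{assumption}[Asymptotic equidistance]\label{ass:equi}
As $n\to\infty$, the ratio of the largest to the smallest distance between distinct points of $\X\subset\R^{d_n}$ tends to one.
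\end{assumption}

\begin{example}[Independent covariates]
Suppose units are i.i.d.\ and their covariates are independent, have variance one, and are uniformly sub-Gaussian.
If $d_n/\log n\to\infty$, Bernstein's inequality and a union bound show that $\|X_i-X_l\|^2/d_n\to2$ in probability, uniformly over $i\ne l$.
The conclusions of this section then hold in probability.
\end{example}

\begin{theorem}[Convex matching]\label{thm:convex}
Suppose Assumption~\ref{ass:equi} holds, and fix an integer $k\ge1$.
If $b_n\ge\binom{n+k-1}{k}-n$ and $b_n=o(n^{k+1})$, then
\[
\lim_{n\to\infty}R_{\mathrm{hull}}(b_n)=\lim_{n\to\infty}R_{\mathrm{free}}(b_n)=\frac1k .
\]
\end{theorem}

Once the averaging plan is affordable, further additions thus have no first-order value until the budget reaches order $n^{k+1}$.
The next theorem determines how much a different estimator can help.

\begin{theorem}[All estimators]\label{thm:all}
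Suppose Assumption~\ref{ass:equi} holds, fix an integer $k\ge1$, and let $s_k$ be the maximum of $\frac{m-k}{m(m+k)}$ over integers $m>k$.
\begin{enumerate}
\item[(a)] If $b_n=o(n^{k+1})$, then $\liminf_n R_{\mathrm{all}}(b_n)\ge s_k$.
\item[(b)] If $b_n/(d_nn^k)\to\infty$, then $\limsup_n R_{\mathrm{all}}(b_n)\le s_k$. This bound needs only additions inside the hull and linear estimators that balance covariates exactly.
\end{enumerate}
\end{theorem}

The function $(u-1)/(u(u+1))$ has maximum $3-2\sqrt2$ on $u>1$, attained at $u=1+\sqrt2$, and it equals $1/6$ at $u=2$.
Substituting $u=m/k$ gives the price of convex weights.

\begin{corollary}\label{cor:price}
Under Assumption~\ref{ass:equi}, if $b_n/(d_nn^k)\to\infty$ and $b_n=o(n^{k+1})$ for an integer $k\ge1$, then
\[
\lim_{n\to\infty}\frac{R_{\mathrm{hull}}(b_n)}{R_{\mathrm{all}}(b_n)}=\frac1{ks_k}\in\big[\,3+2\sqrt2,\ 6\,\big].
\]
The limit equals $6$ for $k=1$ and tends to $3+2\sqrt2$ as $k\to\infty$.
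\end{corollary}

\paragraph{Proof Sketch.}
There are order $n^{k+1}$ groups of $m$ units in which any two groups share at most $k$ members.
Push each group average away from the center of the design, and draw a ball around the resulting point.
For a suitable radius, any addition meets a bounded number of these balls, so a budget of $o(n^{k+1})$ leaves one empty.
A quadratic centered on that ball gives the lower bound $1/k$ as $m$ grows. A bump supported in it gives $s_k$.
For the upper bound, the researcher treats mixtures of $k$ design points, shrunk toward the center of the design.
A small cluster of additions around each mixture measures the slope there, and signed weights use that slope to correct for the shrinkage.

\section{Numerical Illustration}\label{sec:numbers}

The table reports the limits in Theorems~\ref{thm:convex} and~\ref{thm:all} for $d_nn^k\ll b_n\ll n^{k+1}$.

\begin{center}
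\begin{tabular}{lccccc}
\hline
$k$ & 1 & 2 & 3 & 4 & 5\\
\hline
Residual bias, convex matching & $1$ & $1/2$ & $1/3$ & $1/4$ & $1/5$\\
Residual bias, all estimators & $1/6$ & $3/35$ & $2/35$ & $3/70$ & $7/204$\\
Ratio & $6$ & $5.833$ & $5.833$ & $5.833$ & $5.829$\\
\hline
\end{tabular}
\end{center}

Under Assumption~\ref{ass:equi}, convex matching needs order $n^5$ additions to remove $80\%$ of the bias.
Since $1/6<1/5$, signed weights do so with $O(d_nn)$.
The cost of convex matching is already large in small samples.

\begin{example}[Eighty equidistant units]
Let $X_i=e_i\in\R^n$, so that $V_0=1-1/n$, and confine additions to the hull.
An edge with no interior addition has loss $1/2>V_0/2$ at its midpoint.
By Proposition~\ref{prop:avg}, halving the bias therefore takes exactly $\binom n2$ additions, or $3{,}160$ when $n=80$.

Next, the center of a tetrahedral face is at squared distance $1/4>V_0/5$ from its edges.
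An $80\%$ reduction thus requires each such face to contain an addition with at least three positive coordinates.
Each of these additions lies in at most $n-3$ tetrahedral faces.
For $n=80$, every plan needs at least $\binom{80}{4}/77=20{,}540$ additions.
\end{example}

\section{Conclusions}\label{sec:concl}

With at most three covariates, a linear budget buys any fixed proportional reduction in the worst-case bias of Delaunay Matching, which is consistent with the gains reported by Opocher (2026).
With enough covariates and additions inside the hull, the worst-case cost of dividing the bias by $k$ has order $n^k$.
Which restriction to relax depends on the setting.
In fixed dimension, collecting outside the hull restores a linear budget.
On asymptotically equidistant designs it does not change the exponent, while signed weights lower the bias by a factor close to six in the budget ranges of Corollary~\ref{cor:price}.

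Two features of the criterion limit these conclusions.
It ignores variance, which the finite differences behind Theorem~\ref{thm:all}(b) inflate.
It also takes the whole hull as the target set. With many independent covariates, these targets are mixtures of treated profiles, and a newly sampled unit typically lies outside the hull.
Finding the corresponding budgets for mean squared error and for population targets remains open.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Abadie, A. and J. L'Hour (2021). A penalized synthetic control estimator for disaggregated data. \emph{J. Amer. Statist. Assoc.} 116.

Babenko, V., S. Borodachov, and D. Skorokhodov (2010). Optimal recovery of isotropic classes of twice-differentiable multivariate functions. \emph{J. Complexity} 26.

Borodachov, S. (2022). Pointwise optimal multivariate spline method for recovery of twice differentiable functions on a simplex. arXiv:2212.11070.

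Carl, B. (1985). Inequalities of Bernstein--Jackson-type and the degree of compactness of operators in Banach spaces. \emph{Ann. Inst. Fourier} 35.

Cassels, J. W. S. (1975). Measures of the non-convexity of sets and the Shapley--Folkman--Starr theorem. \emph{Math. Proc. Cambridge Philos. Soc.} 78.

Fradelizi, M., M. Madiman, A. Marsiglietti, and A. Zvavitch (2018). The convexification effect of Minkowski summation. \emph{EMS Surv. Math. Sci.} 5.

Huber, B., J. Rambau, and F. Santos (2000). The Cayley trick, lifting subdivisions and the Bohne--Dress theorem on zonotopal tilings. \emph{J. Eur. Math. Soc.} 2.

Imbens, G. and S. Wager (2019). Optimized regression discontinuity designs. \emph{Rev. Econ. Stat.} 101.

Johnson, S. (1962). A new upper bound for error-correcting codes. \emph{IRE Trans. Inform. Theory} 8.

Krieg, D. (2019). Uniform recovery of high-dimensional $C^r$-functions. \emph{J. Complexity} 50.

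Opocher, G. (2026). Learning where to look: The geometry of data combination and collection. arXiv:2607.04885.

Pag\`es, G. and B. Wilbertz (2018). Sharp rate for the dual quantization problem. arXiv:1012.3441.

Pinasco, D. (2026). Small subset sums in Euclidean space: the sharp constant and its extremal families. arXiv:2611.39059.

Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}.

Rajan, V. T. (1994). Optimality of the Delaunay triangulation in $\R^d$. \emph{Discrete Comput. Geom.} 12.

Rao, J. N. K., H. O. Hartley, and W. G. Cochran (1962). On a simple procedure of unequal probability sampling without replacement. \emph{J. Roy. Statist. Soc. B} 24.

Reed, I. and G. Solomon (1960). Polynomial codes over certain finite fields. \emph{J. SIAM} 8.

Sch\"utt, C. (1984). Entropy numbers of diagonal operators between symmetric Banach spaces. \emph{J. Approx. Theory} 40.

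Stanley, R. (1975). The upper bound conjecture and Cohen--Macaulay rings. \emph{Stud. Appl. Math.} 54.

Starr, R. (1969). Quasi-equilibria in markets with non-convex preferences. \emph{Econometrica} 37.

Tinarrage, R. (2026). Sharp approximate Carath\'eodory theorem and application to iterated Delaunay refinement. arXiv:2606.25854.

Waldron, S. (1998). The error in linear interpolation at the vertices of a simplex. \emph{SIAM J. Numer. Anal.} 35.

Wegmann, R. (1980). Einige Ma{\ss}zahlen f\"ur nichtkonvexe Mengen. \emph{Arch. Math.} 34.

\endgroup

\appendix
\section{Proofs}\label{sec:proofs}

For a random point $\xi$, an independent copy $\xi'$, and any fixed $p$,
\begin{equation}\label{eq:var}
\Var(\xi)=\E\|\xi-p\|^2-\|\E\xi-p\|^2=\tfrac12\E\|\xi-\xi'\|^2 .
\end{equation}
In particular, if the open ball with center $p$ and radius $\rho$ contains no point of $D$, then
\begin{equation}\label{eq:ball}
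L_D(x)\ge\rho^2-\|x-p\|^2\qquad\text{for all }x\in K .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:avg}]
Let $\xi$ attain $L_{\X}(x)$.
The average of $k$ independent copies of $\xi$ has mean $x$ and variance $L_{\X}(x)/k\le V_0/k$.
There are $\binom{n+k-1}{k}$ multisets of $k$ design points, and the $n$ constant ones require no addition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(a)]
Work in the affine hull of $K$, and take boundaries and interiors relative to it.
Fix a Delaunay triangulation of $\X$.
Each $x\in\partial K$ lies in a boundary simplex of the triangulation, which has at most $d$ vertices.
The barycentric weights $\lambda_i$ of $x$ in this simplex have variance $L_{\X}(x)\le V_0$.
I first make the loss at most $V_0/\kappa$ on $\partial K$.

\emph{Boundary, when $d\le2j+1$.}
The boundary simplices triangulate a sphere of dimension at most $d-1$ with at most $n$ vertices.
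By the upper bound theorem for spheres (Stanley, 1975), such a triangulation has $O(n^{\lfloor d/2\rfloor})=O(n^j)$ simplices.
In each of them, add all averages of $\lceil\kappa\rceil$ vertices.
This takes $O(1)$ additions per simplex, and the proof of Proposition~\ref{prop:avg} gives the required loss.

\emph{Boundary, when $d>2j+1$ and $\kappa<j+j(j-1)/(d-1)$.}
I use the random grouping of Rao, Hartley and Cochran (1962).
Let $g=\lceil d/j\rceil$, and divide $jg$ slots into $j$ groups of size $g$.
Assign the vertices of the boundary simplex containing $x$ to distinct slots, uniformly at random.
Two given vertices share a group with probability $\omega=(g-1)/(jg-1)$. Since $g-1\le(d-1)/j$,
\[
\frac1\omega=j+\frac{j-1}{g-1}\ge j+\frac{j(j-1)}{d-1}>\kappa .
\]
In each group $G$ with total weight $\lambda_G>0$, independently draw one vertex $\xi_G$ with probabilities $\lambda_i/\lambda_G$.
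Put $\zeta=\sum_G\lambda_G\xi_G$.
Given the groups, $\zeta$ has mean $x$, and by \eqref{eq:var} its variance is
\[
\sum_G\ \sum_{\{i,l\}\subset G}\lambda_i\lambda_l\|X_i-X_l\|^2 .
\]
Averaging over the groups gives $\Var(\zeta)=\omega L_{\X}(x)\le\omega V_0$.

The point $\zeta$ lies in a face of the simplex with at most $j$ vertices, and its barycentric weights have variance $L_{\X}(\zeta)\le V_0$.
Choose an integer $q$ with $\omega+1/q\le1/\kappa$.
Given $\zeta$, average $q$ independent vertices drawn from these weights.
The result has mean $x$ and variance at most $(\omega+1/q)V_0\le V_0/\kappa$.
It is an average of $q$ design points of which at most $j$ are distinct.
There are at most $n^jj^q$ such averages, and I add them all.

\emph{Interior.}
Let $r=\sqrt{V_0/\kappa}$, and also add a maximal subset of $K$ with pairwise distances above $r$.
Every point of $K$ is then within distance $r$ of the final design $D$.
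Since $\operatorname{dist}(x,\X)^2\le L_{\X}(x)$, the set $K$ is covered by $n$ balls of radius $\sqrt{V_0}$.
Comparing volumes shows that this step adds at most $n(1+2\sqrt\kappa)^d$ points.

The last argument goes back to Wegmann (1980).
Let $x$ maximize the continuous function $L_D$ on $K$. If $x\in\partial K$, we are done.
Otherwise, let $p$ and $\rho$ be the circumcenter and circumradius of a full-dimensional Delaunay simplex of $D$ containing $x$.
Inequality \eqref{eq:ball} holds throughout $K$, with equality at $x$.
Hence the interior point $x$ also maximizes $y\mapsto\rho^2-\|y-p\|^2$ on $K$, which forces $x=p$.
Therefore $V(D)=\rho^2=\operatorname{dist}(x,D)^2\le V_0/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(b)]
Put $k=j+1$ and $m=d-k\ge k$.
The hypothesis on $\kappa$ reads $\kappa>j(m-1)/(m-j)$, so there is $\gamma>0$ with
\begin{equation}\label{eq:gamma}
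\frac1j-\frac1m>\frac1\kappa\Big(1-\frac1m+\gamma\Big).
\end{equation}

\emph{The design.}
Identify $\R^d$ isometrically with
\[
\Big\{(\alpha,u,h)\in\R^m\times\R^k\times\R:\ \textstyle\sum_s\alpha_s=1\Big\}.
\]
For $s=1,\dots,m$ and integers $t\ge0$, define
\[
a_s=(1,s,\dots,s^{k-1}),\qquad X_{s,t}=(e_s,\ \varepsilon ta_s,\ \varepsilon t^2).
\]
Let $M=\lfloor n/m^{k+1}\rfloor$, with $n$ large enough that $M\ge1$.
The design consists of all $X_{s,t}$ with $t<Mm^k$, plus further points of the same form to bring its size to $n$.
Choose $\varepsilon>0$ so small that the last $k+1$ coordinates of each design point have squared norm at most $\gamma$.
All design points are then within squared distance $1-1/m+\gamma$ of $(\mathbf 1/m,0,0)$.
By \eqref{eq:var}, $V_0\le1-1/m+\gamma$.

\emph{The faces.}
For $w\in\{0,\dots,M-1\}^k$, let $t_s(w)=\langle w,a_s\rangle$. This is an integer in $[0,Mm^k)$.
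The affine function
\[
\ell_w(\alpha,u,h)=h-2\langle w,u\rangle+\varepsilon\sum_s\alpha_st_s(w)^2
\]
satisfies $\ell_w(X_{s,t})=\varepsilon(t-t_s(w))^2$.
It is therefore nonnegative on $K$, and
\[
F_w:=K\cap\{\ell_w=0\}=\operatorname{conv}\{X_{s,t_s(w)}:\ s=1,\dots,m\}.
\]
For $w\ne w'$, the set $F_w\cap F_{w'}=K\cap\{\ell_w+\ell_{w'}=0\}$ is the convex hull of the common vertices.
There are at most $j$ of these, because $t_s(w)-t_s(w')$ is a nonzero polynomial in $s$ of degree at most $j$.
A point whose block $\alpha$ has more than $j$ nonzero entries thus belongs to at most one $F_w$.

\emph{The bound.}
Let $Z\subset K$ have fewer than $M^k$ points.
The initial design points have only one nonzero entry in $\alpha$.
Hence there is a $w$ such that every point of $D\cap F_w$ has at most $j$ nonzero entries in $\alpha$.
Let $x$ be the average of the vertices of $F_w$, and let $\xi\in D$ have mean $x$.
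Since $\ell_w(\xi)\ge0$ and $\E\ell_w(\xi)=0$, we have $\xi\in F_w$ almost surely.
The first block $\alpha$ of $\xi$ is then a probability vector with at most $j$ nonzero entries, so
\[
\|\xi-x\|^2\ge\|\alpha-\mathbf 1/m\|^2=\|\alpha\|^2-\frac1m\ge\frac1j-\frac1m .
\]
By \eqref{eq:gamma}, $V(D)>V_0/\kappa$. Thus $N_d(n,\kappa)\ge\lfloor n/m^{j+2}\rfloor^{j+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(c)]
Let $h=2\sqrt{V_0/(d\kappa)}$.
Round each coordinate of $x\in K$ at random to an adjacent multiple of $h$, preserving its mean.
The resulting grid point has mean $x$ and variance at most $dh^2/4=V_0/\kappa$.
It lies within $\ell_\infty$ distance $\sqrt{V_0}+h$ of some design point.
There are at most $n(2\sqrt{V_0}/h+3)^d=n(\sqrt{d\kappa}+3)^d$ such grid points, and I add them all.
\end{proof}

For the rest of the appendix, Assumption~\ref{ass:equi} holds.
Rescale the design so that $\big|\|X_i-X_l\|^2-2\big|\le2\eta$ for all $i\ne l$, where $\eta=\eta_n\to0$.
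For a probability vector $\lambda\in\R^n$, write $x(\lambda)=\sum_i\lambda_iX_i$, and let $\bar X=x(\mathbf 1/n)$.

\begin{lemma}\label{lem:iso}
For probability vectors $\lambda$ and $\nu$,
\[
\big|\,\|x(\lambda)-x(\nu)\|^2-\|\lambda-\nu\|^2\big|\le4\eta .
\]
Moreover, $V_0\to1$.
\end{lemma}

\begin{proof}
The vector $a=\lambda-\nu$ sums to zero, so
\[
\Big\|\sum_ia_iX_i\Big\|^2=-\frac12\sum_{i\ne l}a_ia_l\|X_i-X_l\|^2
\qquad\text{and}\qquad
\|a\|^2=-\sum_{i\ne l}a_ia_l .
\]
These differ by at most $\eta\|a\|_1^2\le4\eta$.
Next, \eqref{eq:var} gives $V_0\le1+\eta$.
The first claim gives $V_0\ge\min_i\|X_i-\bar X\|^2\ge1-1/n-4\eta$.
\end{proof}

\begin{lemma}[An empty ball]\label{lem:empty}
Fix integers $m>k\ge1$ and reals $t\ge1$ and $0<\rho<t\sqrt{m-k}/m$. Let $b_n=o(n^{k+1})$.
For all large $n$ and every $D\subset\R^{d_n}$ with $|D|\le n+b_n$, there are $x\in K$ and $p\in\R^{d_n}$ such that
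\[
\operatorname{dist}(p,D)>\rho,\qquad\|x-p\|^2\le(t-1)^2\Big(\frac1m+4\eta\Big).
\]
\end{lemma}

\begin{proof}
Let $\mathcal S$ be a maximal family of $m$-subsets of $\{1,\dots,n\}$ with pairwise intersections of size at most $k$.
By maximality, every $m$-subset shares more than $k$ elements with some member of $\mathcal S$.
Each member accounts for at most $\binom m{k+1}\binom{n-k-1}{m-k-1}$ subsets in this way. Therefore
\[
|\mathcal S|\ge\binom n{k+1}\Big/\binom m{k+1}^2 .
\]
For $S\in\mathcal S$, put $x_S=\frac1m\sum_{i\in S}X_i$ and $p_S=\bar X+t(x_S-\bar X)$.
By Lemma~\ref{lem:iso}, distinct members satisfy
\[
\|p_S-p_{S'}\|^2\ge t^2\Big(\frac{2(m-k)}{m^2}-4\eta\Big).
\]
The next step is the argument behind the bound of Johnson (1962).
Suppose $q$ of the points $p_S$ lie within distance $\rho$ of a common point.
Applying \eqref{eq:var} to the uniform law on them gives
\[
\rho^2\ge\Big(1-\frac1q\Big)t^2\Big(\frac{m-k}{m^2}-2\eta\Big).
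\]
By the choice of $\rho$, this fails for some fixed $q$ and all large $n$.
Each point of $D$ is thus within distance $\rho$ of fewer than $q$ of the $p_S$.
Since $q(n+b_n)<|\mathcal S|$ for large $n$, some $p_S$ is farther than $\rho$ from $D$.
Take $p=p_S$ and $x=x_S$.
Then $\|x-p\|=(t-1)\|x_S-\bar X\|$, and Lemma~\ref{lem:iso} gives $\|x_S-\bar X\|^2\le1/m+4\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Proposition~\ref{prop:avg} gives $R_{\mathrm{free}}(b_n)\le R_{\mathrm{hull}}(b_n)\le1/k$.
For the lower bound, fix $m>k$ and apply Lemma~\ref{lem:empty} with $t=m/k$.
Use \eqref{eq:ball} and $V_0\to1$, and then let $\rho$ increase to its upper limit. This gives
\[
\liminf_nR_{\mathrm{free}}(b_n)\ge\frac{t^2(m-k)}{m^2}-\frac{(t-1)^2}m
=\frac{m-k}{k^2}-\frac{(m-k)^2}{k^2m}=\frac1k-\frac1m .
\]
Now let $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(a)]
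Let $m$ attain $s_k$, and apply Lemma~\ref{lem:empty} with $t=2m/(m+k)$. Define
\[
\psi(r)=\begin{cases}
\rho^2/4-r^2/2,&0\le r\le\rho/2,\\
(\rho-r)^2/2,&\rho/2\le r\le\rho,\\
0,&r\ge\rho .
\end{cases}
\]
Then $\psi(r)\ge\rho^2/4-r^2/2$ for all $r\ge0$, and $f_0(y)=c\,\psi(\|y-p\|)$ is continuously differentiable.
Away from two spheres, its Hessian has eigenvalues $c\psi''(r)$ and $c\psi'(r)/r$, which lie in $[-c,c]$.
Hence $\nabla f_0$ is $c$-Lipschitz.
Since $\operatorname{dist}(p,D)>\rho$, mollifying at a small scale gives functions $f\in\mathcal F_c$ that vanish on $D$ and are uniformly as close to $f_0$ as desired.

With $U=0$, the functions $f$ and $-f$ produce the same data.
Any estimator therefore has absolute bias at least $f(x)$ under one of them.
So its worst-case bias at $x$ is at least $c(\rho^2/4-\|x-p\|^2/2)$.
Divide by $cV_0/2$, let $n\to\infty$, and then let $\rho$ increase to its upper limit:
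\[
\liminf_nR_{\mathrm{all}}(b_n)\ge\frac{t^2(m-k)}{2m^2}-\frac{(t-1)^2}m
=\frac{2(m-k)}{(m+k)^2}-\frac{(m-k)^2}{m(m+k)^2}=\frac{m-k}{m(m+k)}=s_k .\qedhere
\]
\end{proof}

The upper bound needs two more lemmas.
The first is the recovery formula of Borodachov (2022, Theorem 4.1), written for an arbitrary law on the nodes.

\begin{lemma}\label{lem:grad}
Let $\xi$ take finitely many values in $\R^d$, with mean $\bar\xi$. For every $x$ and every $f\in\mathcal F_c$,
\[
\Big|f(x)-\E\Big[f(\xi)+\Big\langle\nabla f(\xi),\,x-\frac{\xi+\bar\xi}2\Big\rangle\Big]\Big|
\le\frac c2\,Q(x,\xi),
\]
where
\[
Q(x,\xi):=\tfrac12\Var(\xi)+\|x-\bar\xi\|^2=\tfrac12\E\|x-\xi\|^2+\tfrac12\|x-\bar\xi\|^2 .
\]
\end{lemma}

\begin{proof}
Put $z=x+(\xi-\bar\xi)/2$, so that $\E z=x$ and $z-\xi=x-(\xi+\bar\xi)/2$.
Expanding $f(z)$ around $x$ and around $\xi$ gives
\[
\big|f(x)+\langle\nabla f(x),z-x\rangle-f(\xi)-\langle\nabla f(\xi),z-\xi\rangle\big|
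\le\frac c2\big(\|z-x\|^2+\|z-\xi\|^2\big).
\]
Take expectations. The term in $\nabla f(x)$ vanishes, while $\E\|z-x\|^2=\frac14\Var(\xi)$ and $\E\|z-\xi\|^2=\frac14\Var(\xi)+\|x-\bar\xi\|^2$.
\end{proof}

\begin{lemma}[Sparse rounding]\label{lem:sparse}
For every probability vector $\lambda\in\R^n$ and integer $k\ge1$, there is a random vector $y\ge0$, taking finitely many values, such that $y$ has at most $k$ nonzero entries, $\sum_iy_i\le1$, and $Q(\lambda,y)\le s_k$.
\end{lemma}

\begin{proof}
If $\lambda$ has at most $k$ nonzero entries, take $y=\lambda$.
Otherwise, by continuity there is $h>0$ such that the numbers
\[
\pi_i=\min\{1,\ \max\{0,\ \lambda_i/h-1\}\}
\]
sum to $k$.
The vertices of $\{\pi\in[0,1]^n:\sum_i\pi_i=k\}$ are indicators of $k$-sets.
Hence there is a random $k$-set $T$ with $\Pr(i\in T)=\pi_i$. Put
\[
y_i=\max\{\lambda_i,2h\}\,\mathbf 1\{i\in T\}.
\]
Split the indices into $A=\{\lambda_i\ge2h\}$, $B=\{h<\lambda_i<2h\}$ and $C=\{\lambda_i\le h\}$.
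The set $T$ contains $A$, avoids $C$, and has $k-|A|=\sum_B\pi_i$ elements in $B$.
On $B$ we have $\lambda_i=h(1+\pi_i)\ge2h\pi_i$. Therefore
\[
\sum_iy_i=\sum_A\lambda_i+2h\sum_B\pi_i\le1 .
\]

The quantity $Q(\lambda,y)$ is a sum over coordinates. An index in $B$ contributes
\[
2h^2\pi_i(1-\pi_i)+h^2(1-\pi_i)^2=h^2(1-\pi_i^2).
\]
An index in $A$ contributes $0=h^2(1-\pi_i^2)$, and an index in $C$ contributes $\lambda_i^2$.
Let $m=|A\cup B|\ge k$.
By Cauchy--Schwarz, $A\cup B$ contributes at most $h^2(m-k^2/m)$. Its mass under $\lambda$ is at least $h(m+k)$.

Write the mass of $C$ as $h(r+\phi)$, with $r\ge0$ an integer and $0\le\phi<1$.
Among vectors with entries in $[0,h]$ and a given sum, the sum of squares is largest when at most one entry is strictly between $0$ and $h$.
So $C$ contributes at most $h^2(r+\phi^2)$.
With $M=m+r$, the total mass gives $h(M+k+\phi)\le1$. Since $k^2/m\ge k^2/M$,
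\[
Q(\lambda,y)\le\frac{M-k^2/M+\phi^2}{(M+k+\phi)^2}.
\]
Because $M\ge k$, the square root of the right side is a convex function of $\phi$ divided by a positive affine function.
It is therefore quasi-convex, and its maximum on $[0,1]$ is at an endpoint.
At $\phi=0$, the right side equals $\frac{M-k}{M(M+k)}\le s_k$.
At $\phi=1$, it is at most the same expression with $M+1$ in place of $M$, which is again at most $s_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(b)]
Fix an integer $q\ge1$ and take $n\ge k$.

\emph{The nodes.}
Given a target $x=x(\lambda)$, take $y$ from Lemma~\ref{lem:sparse}.
Round its entries down to multiples of $1/q$, obtaining $y'$, and put
\[
\nu=y'+\Big(1-\sum_iy_i'\Big)\frac{\mathbf 1}n,\qquad\xi=x(\nu).
\]
Then $\nu$ is a probability vector, so $\xi\in K$.
Moreover, $\xi$ belongs to a set $W$ of at most $(q+1)^kn^k$ points that does not depend on the target.

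We have $\|\nu-y\|\le\varepsilon:=\sqrt k/q+1/\sqrt n$.
The second expression for $Q$ shows that $\sqrt{Q(\lambda,\nu)}$ is a norm of the random vector $\lambda-\nu$, bounded by its $L^2$ norm.
The triangle inequality gives $Q(\lambda,\nu)\le(\sqrt{s_k}+\varepsilon)^2$.
Applying Lemma~\ref{lem:iso} to both terms of that expression yields
\begin{equation}\label{eq:Q}
Q(x,\xi)\le(\sqrt{s_k}+\varepsilon)^2+4\eta .
\end{equation}

\emph{The plan and the estimator.}
Let $\{X_i:i\in I\}$ be an affine basis of the affine hull of $K$, so that $|I|\le d_n+1$.
For a step size $\delta\in(0,1)$, treat each $v\in W$ and the points $v+\delta(X_i-v)$, $i\in I$.
These additions lie in $K$.
Their number is at most $(d_n+2)(q+1)^kn^k$, which is below $b_n$ for large $n$.

For $v\in W$, the direction $u=x-(v+\bar\xi)/2$ is a difference of two points of $K$.
Hence $u=\sum_{i\in I}\beta_iX_i$ with $\sum_i\beta_i=0$ and $\sum_i|\beta_i|\le\Gamma$, where $\Gamma$ depends only on $\X$ and $I$.
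Taylor's theorem gives
\[
\Big|\langle\nabla f(v),u\rangle-\frac1\delta\sum_{i\in I}\beta_if\big(v+\delta(X_i-v)\big)\Big|
\le\frac c2\,\delta\,\Gamma\operatorname{diam}(K)^2 .
\]
Choose $\delta$ so that $\delta\,\Gamma\operatorname{diam}(K)^2\le1/n$.
In the formula of Lemma~\ref{lem:grad}, replace each directional derivative by this finite difference, and each value of $f$ by the observed outcome.
The expectation over $\xi$ is a finite weighted sum, so this defines a linear estimator.
Its mean is exact for affine $f$, so its weights sum to one and balance the covariates.

\emph{The bound.}
The errors have mean zero.
By Lemma~\ref{lem:grad} and \eqref{eq:Q}, the absolute bias at every $x\in K$ is therefore at most
\[
\frac c2\Big[(\sqrt{s_k}+\varepsilon)^2+4\eta+\frac1n\Big].
\]
Since $V_0\to1$, it follows that $\limsup_nR_{\mathrm{all}}(b_n)\le(\sqrt{s_k}+\sqrt k/q)^2$.
Letting $q\to\infty$ completes the proof.
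\end{proof}

\end{document}
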